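# The Exact Convergence Rate of the Conjugate Subgradient Algorithm for Kernel Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic conjugate subgradient algorithm of Zhang and Sen trains kernel support vector machines (SVMs) with Wolfe's two-point search direction. It never resets this direction, and it stops when the direction is short. We determine what a short direction certifies. The answer is governed by two line-search constants: the sufficient-decrease constant $m_1$ and the smallest accepted terminal slope $m_0$. A direction of norm $\varepsilon$ certifies an optimality gap of order $\varepsilon^{2\min\{1,\gamma\}}$, where $\gamma=m_1/(1-m_0)$, and the gap after $k$ iterations is $O(k^{-\min\{1,\gamma\}})$. Whenever the line search accepts an interval of slopes, both exponents are exact, even for SVMs with at most three features. The original choice $m_0=0$ therefore gives the rate $k^{-m_1}$. If $m_0+m_1\ge1$, the same iteration attains the optimal rates for both non-smooth convex and strongly convex functions, with no resets and no knowledge of problem constants. We also give an adaptive sampling rule under which the stopping test certifies the population objective.

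## 1. Introduction

A kernel SVM learns a classifier $\beta$ for a random feature $Z$ and label $W\in\{-1,1\}$ by solving

$$\min_\beta F(\beta):=\frac\mu2\|\beta\|^2+\mathbb E\big[\max\{0,1-W\langle\beta,\phi(Z)\rangle\}\big].\tag{1.1}$$

Here $\mu>0$, and $\phi$ maps into a separable Hilbert space with $\|\phi(Z)\|\le M$. Replacing the expectation by an average over $n$ observations gives the sample approximation $F_n$. Both objectives are strongly convex and, in general, non-smooth.

Zhang and Sen [17] proposed the stochastic conjugate subgradient (SCS) algorithm for this problem. Its core is the iteration

$$x_{k+1}=x_k+t_kd_k,\qquad d_{k+1}=-Nr\{-d_k,g_{k+1}\},\tag{1.2}$$

where $g_{k+1}$ is a subgradient at $x_{k+1}$ and $Nr$ returns the shortest vector on the segment between its arguments. Two features distinguish it from Wolfe's method [16]. The direction is never reset, and the line search bounds the terminal slope $\langle g_{k+1},d_k\rangle$ from both sides. Termination is based on the test $\|d_k\|<\varepsilon$.

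It is classical that this test is passed after $O(\varepsilon^{-2})$ iterations. That estimate, however, does not depend on where the iterates are. The vector $-d_k$ averages subgradients collected along the entire path, most of them far from $x_k$. This leads to our question: *what does a short direction say about the current iterate, and how fast does the iteration really converge?* We first review the related methods.

### 1.1. Conjugate subgradient methods

Conjugate subgradient methods were introduced by Wolfe [16] and Lemaréchal [9]. Their convergence theory relies on resets, which ensure that the averaged subgradients remain relevant to the current point. Konnov [7] surveys later variants and gives one with three kinds of restart. The recursion (1.2) also appears as an inner loop in [3], where it is restarted after each descent step. Aggregate bundle methods [6] instead put a linearization error into the direction-finding problem.

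Bethke, Griewank and Walther [1] study a generalization of Wolfe's iteration to semismooth functions and show that it can converge only to Clarke stationary points. For smooth functions, (1.2) is the method of shortest residuals [13], and worst-case bounds for smooth conjugate gradient methods are given in [2]. We know of no earlier convergence rate for the objective values of (1.2), without resets, on non-smooth functions. Theorem 3.14 of [17] asserts that a short direction implies a short subgradient at the iterate. Theorem 4.1 below shows that this implication fails for the iteration considered here.

### 1.2. Optimal first-order methods

Suppose subgradients are bounded by $G$. The best dimension-free rates with one subgradient per iteration are $GD/\sqrt k$ for convex functions, where $D$ bounds the distance to a solution, and $G^2/(\mu k)$ for $\mu$-strongly convex functions [11]. Pegasos [14] attains the latter up to a logarithm, using step sizes that depend on $\mu$.

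Drori and Taylor [4] attain the convex rate without problem constants, using one exact line search per iteration and a subgradient selected by an orthogonality condition. Theirs is the closest model of computation to ours. Jiang, Tang and Zhang [5] obtain optimal parameter-free oracle bounds under unknown quadratic growth. Thus the optimal rates are known to be attainable by methods designed for that purpose. We show that Wolfe's recursion itself attains both, and we identify the line searches for which it attains the strongly convex rate.

### 1.3. Contributions

Let $m_1$ be the sufficient-decrease constant, let $[m_0,m_2]$ be the range of accepted terminal slopes (see §2), and put $\gamma=m_1/(1-m_0)$.

(1) Resets are not needed for convergence. The objective values converge at a polynomial rate on every convex function whose initial sublevel set is bounded and has bounded subgradients (Theorem 3.2).

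(2) If $m_0+m_1\ge1$ and $f$ is $\mu$-strongly convex, every iterate satisfies
$$\|x_k-x^*\|\le4\|d_k\|/\mu,\qquad f(x_k)-f^*\le 8\|d_k\|^2/\mu$$
(Theorem 3.3). These are the guarantees that a subgradient of norm $4\|d_k\|$ would provide. The iteration is then optimal on both function classes (Corollary 3.4).

(3) The threshold $m_0+m_1=1$ is sharp. For $m_0<m_2$, the worst-case error on SVMs is of exact order $k^{-\min\{1,\gamma\}}$ (Corollary 4.3). For the values $m_0=0$ and $m_1<1/2$ used in [17], this is slower than $k^{-1/2}$.

(4) With sample sizes proportional to $\|d_k\|^{-2}$, the test $\|d_k\|\le\varepsilon$ certifies a population gap $O(\varepsilon^2/\mu)$ with high probability, using at most $M^2/\varepsilon^2$ observations (Theorem 3.5).

The algorithm is stated in §2 and the upper bounds are proved in §3. The worst-case instances are presented in §4, and §5 concludes. The main construction is carried out in Appendix A.

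## 2. The Conjugate Subgradient Algorithm

Let $f$ be a continuous convex function on a Hilbert space, with a minimizer $x^*$ and minimum $f^*$. Fix constants

$$0\le m_0\le m_1\le m_2<1,\qquad m_1>0,\qquad \gamma:=\frac{m_1}{1-m_0}.$$

> **Algorithm 1 (Conjugate subgradient algorithm without resets).**
> Choose $x_0$ and $g_0\in\partial f(x_0)$, and set $d_0=-g_0$. While $d_k\ne0$:
>
> 1. *Step size.* Choose $t_k\ge0$, set $x_{k+1}=x_k+t_kd_k$, and choose $g_{k+1}\in\partial f(x_{k+1})$, so that
> $$f(x_{k+1})\le f(x_k)-m_1t_k\|d_k\|^2,\tag{L}$$
> $$s_k:=-\langle g_{k+1},d_k\rangle/\|d_k\|^2\in[m_0,m_2].\tag{R}$$
> 2. *Direction.* Set $d_{k+1}=-Nr\{-d_k,g_{k+1}\}$.

Any sequence generated in this way is called a *run*. A step with $t_k=0$ is a *null step*.

**Remark 1.** (i) Algorithm 1 isolates the direction and line-search rules of [17] on a fixed objective. We omit the step-length safeguards and the validation sample used there. Sampling is treated in §3.4.

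(ii) The slope condition of [17] is $0<s_k\le m_2$, which corresponds to $m_0=0$. That paper orders the constants as $m_2<m_1$, in which case (L) and (R) can be incompatible. We use the customary order. In our upper bounds it serves only to guarantee that a step exists.

We write $v_k=-d_k$, $N_k=\|v_k\|^2$ and $p_k=v_k/N_k$. The weight $\lambda_k$ is defined by $v_{k+1}=(1-\lambda_k)v_k+\lambda_kg_{k+1}$. The next lemma collects standard facts; for part (b), compare [16] and [7, Lemma 2].

**Lemma 2.1.**

*(a) We have $\langle g_k,v_k\rangle=N_k$ for all $k$. Moreover, $\lambda_k<1$ if and only if $\|g_{k+1}\|^2>s_kN_k$. In that case, with $g^\perp=g_{k+1}-s_kv_k\perp v_k$,*
$$\lambda_k=\frac{(1-s_k)N_k}{\|g_{k+1}-v_k\|^2},\qquad N_{k+1}=\big(1-(1-s_k)\lambda_k\big)N_k,\tag{2.1}$$
$$p_{k+1}=p_k+\frac{\lambda_k}{N_{k+1}}g^\perp=p_k+(1-s_k)\frac{g^\perp}{\|g^\perp\|^2}.\tag{2.2}$$

*(b) If $\|g_k\|\le G$ for all $k$, then $N_k\le G^2/(1+(1-m_2)^2k)$.*

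*(c) Let $m\in[m_1,m_2]$, and let $t_k$ minimize $f(x_k+td_k)+mtN_k$ over $t\ge0$. Then (L) holds, and some $g_{k+1}\in\partial f(x_{k+1})$ has $s_k=m$.*

*Proof.* (a) The weight $\lambda_k$ is the smaller of $1$ and the positive fraction in (2.1), which gives the criterion. If $\lambda_k=1$, then $v_{k+1}=g_{k+1}$. If $\lambda_k<1$, then $v_{k+1}\perp g_{k+1}-v_k$, so $N_{k+1}=\langle v_{k+1},v_k\rangle=\langle v_{k+1},g_{k+1}\rangle$. This proves (2.1). Dividing $v_{k+1}=(1-(1-s_k)\lambda_k)v_k+\lambda_kg^\perp$ by $N_{k+1}$ gives the first form of (2.2). The second follows from $\langle g_{k+1},p_{k+1}\rangle=1$.

(b) If $v_{k+1}\neq0$, then $1/N_{k+1}-1/N_k\ge(1-s_k)^2/G^2$. This follows from (2.2) when $\lambda_k<1$, and from $N_{k+1}=\|g_{k+1}\|^2\le s_kN_k$ when $\lambda_k=1$. Sum these inequalities.

(c) A minimizer exists because $f$ is bounded below. By (a), the function of $t$ has the negative subgradient $-(1-m)N_k$ at $0$. Hence $t_k$ also minimizes it over $\mathbb R$, and the chain rule supplies $g_{k+1}$. ∎

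By (2.1), $d_k=0$ can occur only if $g_k=0$, and then $x_k$ is optimal. We assume from now on that $d_k\ne0$.

**Remark 2.** For $F_n$, the function in (c) is piecewise quadratic with at most $n$ breakpoints, so it is minimized by sorting. The required subgradient is a convex combination of the two one-sided ones. An iteration costs one product with the kernel matrix and $O(n\log n)$ further operations.

## 3. Convergence Properties

Lemma 3.1 relates a potential function to the length of the direction. Theorems 3.2 and 3.3 turn this into optimality certificates, and the rates follow in §3.3. The sampled algorithm is analyzed in §3.4.

**Notational Guide.** In the proofs of §3.1 and §3.2 we translate so that $x^*=0$ and $f^*=0$. If $f$ is $\mu$-strongly convex, where $\mu=0$ is allowed, then

$$\langle g,x\rangle\ge f(x)+\tfrac\mu2\|x\|^2\quad(g\in\partial f(x)),\qquad f(x)\ge\tfrac\mu2\|x\|^2.\tag{3.1}$$

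### 3.1. Sufficient Decrease and a Potential Function

Define
$$E_k=f(x_k)-m_1\langle v_k,x_k\rangle .$$
Condition (L) is equivalent to $f(x_{k+1})-m_1\langle v_k,x_{k+1}\rangle\le E_k$. Thus moving the iterate never increases the potential, however long the step. This observation takes the place of resets.

**Lemma 3.1.** *Suppose that $(1-m_1)\langle v_k,x_k\rangle-\frac\mu2\|x_k\|^2\le BN_k^q$ for all $k$, where $B\geq0$ and $0<q\le1$. Then $E_k\le\Psi(N_k)$ for all $k$, where*
$$\Psi(u)=\begin{cases}\dfrac{\gamma}{\gamma-q}Bu^q,&\gamma>q,\\[6pt] Bu^q\big(1+q\log(N_0/u)\big),&\gamma=q,\\[4pt] \dfrac{B}{q-\gamma}\big(qN_0^{q-\gamma}u^\gamma-\gamma u^q\big),&\gamma<q.\end{cases}$$

*Proof.* In each case $\Psi$ is concave and nondecreasing on $(0,N_0]$, and
$$\Psi(u)=Bu^q+u\Psi'(u)/\gamma.\tag{3.2}$$
By (3.1) and the hypothesis,
$$\langle g_k-v_k,x_k\rangle\ge E_k-BN_k^q.\tag{3.3}$$
If $v_k=g_k$, this gives $E_k\le BN_k^q\le\Psi(N_k)$. That covers $k=0$ and every index following a step with $\lambda=1$.

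Now let $\lambda_k<1$ and $E_k\le\Psi(N_k)$. With $h=\lambda_k/(1-\lambda_k)$ we have $v_{k+1}-v_k=h(g_{k+1}-v_{k+1})$. Hence (L) and (3.3) yield
$$E_{k+1}\le E_k-m_1h\,(E_{k+1}-BN_{k+1}^q).$$
By (2.1) and (R),
$$N_k/N_{k+1}=(1+h)/(1+s_kh)\le1+(1-m_0)h.$$
Concavity and (3.2) now give
$$(1+m_1h)E_{k+1}\le\Psi(N_{k+1})+(1-m_0)hN_{k+1}\Psi'(N_{k+1})+m_1hBN_{k+1}^q=(1+m_1h)\Psi(N_{k+1}).\qquad∎$$

### 3.2. Optimality Condition

**Theorem 3.2 (convex objectives).** *Suppose that $\|x-x^*\|\le D$ whenever $f(x)\le f(x_0)$. Then every run satisfies*
$$f(x_k)-f^*\le D\|d_k\|\cdot\begin{cases}\dfrac{2\gamma}{2\gamma-1},&\gamma>1/2,\\[6pt] 1+\log(\|d_0\|/\|d_k\|),&\gamma=1/2,\\[4pt] \dfrac{(\|d_0\|/\|d_k\|)^{1-2\gamma}}{1-2\gamma},&\gamma<1/2.\end{cases}$$

*Proof.* Denote the last factor by $A\ge1$. Lemma 3.1, with $\mu=0$, $q=1/2$ and $B=(1-m_1)D$, gives $E_k\le(1-m_1)AD\|d_k\|$. Finally, $f(x_k)\le E_k+m_1D\|d_k\|$. ∎

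**Theorem 3.3 (strongly convex objectives).** *Let $f$ be $\mu$-strongly convex with $\mu>0$. Every run has the following properties.*

*(a) If $m_0+m_1<1$, then*
$$f(x_k)-f^*\le\frac{2}{(1-\gamma)\mu}\|d_0\|^{2-2\gamma}\|d_k\|^{2\gamma}.$$

*(b) If $m_0+m_1\ge1$, then, with $m=\max\{1/2,1-m_0\}<1$,*
$$f(x_k)-f^*\le\frac{8m^2}{\mu}\|d_k\|^2,\qquad\|x_k-x^*\|\le\frac{4m}{\mu}\|d_k\|.$$

*Proof.* Dividing $f$ by $\mu$, we may assume that $\mu=1$.

(a) Apply Lemma 3.1 with $q=1$ and $B=(1-m_1)^2/2$. Put $Y^2=N_0^{1-\gamma}N_k^\gamma/(1-\gamma)\ge N_k$ and $y=\sqrt{2f(x_k)}\ge\|x_k\|$. Then $y^2\le(1-m_1)^2Y^2+2m_1Yy$, so $y\le2Y$.

(b) Lemma 3.1 loses a logarithm at $\gamma=1$, so we use a second potential. Note that $m\le m_1$ and $s_k\ge1-m$. To a point $x$ and a vector $v\ne0$ we attach
$$(a,b,c)=\big(f(x),\langle v,x\rangle,\|x\|^2\big)/\|v\|^2,\qquad V=(a-mb)^2+m(1-m)(c-b^2).$$
The triple lies in the convex set $\mathcal K=\{b^2\le c\le2a\}$. We use three observations.

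1. On $\mathcal K$, if $a\le2m^2$, then $V\le a^2-2mab+m^2c\le(a+m\sqrt{2a})^2\le16m^4$.
2. On $\mathcal K$, if $V\le16m^4$, then $a-m\sqrt{2a}\le4m^2$. Hence $a\le8m^2$ and $c\le16m^2$.
3. If $\langle v,x\rangle\ge\langle g,x\rangle$ for some $g\in\partial f(x)$, then (3.1) gives $a\le b-c/2\le1/2\le2m^2$.

By observation 2, it suffices to show that $V\le16m^4$ at every pair $(x_k,v_k)$. This holds for $k=0$ by observations 3 and 1. We check that each half of an iteration preserves the bound.

*Moving the iterate.* When $x_k$ is replaced by $x_{k+1}$, the quantity $c-b^2$ is unchanged. By (L), $a-mb$ does not increase. If the new value of $a$ is at most $2m^2$, observation 1 applies. Otherwise the new value of $a-mb$ is positive, so $V$ has not increased.

*Updating the direction.* Let $(a_0,b_0,c_0)$ be the triple of $(x_{k+1},v_k)$, and put
$$\Gamma=\langle g_{k+1},x_{k+1}\rangle/N_k\ge a_0+c_0/2.$$
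If $\lambda_k=1$ or $\Gamma\le b_0$, then observation 3 applies to $(x_{k+1},v_{k+1})$, and we are done. Otherwise let $\chi=b_0+(\Gamma-b_0)/(1-s_k)>b_0$. By (2.1) and (2.2), the new triple is the endpoint of the segment
$$(a,b,c)(\rho)=\big(\rho a_0,\ b_0+(\rho-1)\chi,\ \rho c_0\big),\qquad1\le\rho\le N_k/N_{k+1}.$$
This segment lies in $\mathcal K$. Since $1-s_k\le m$, we have $m\chi\ge a_0+c_0/2-(1-m)b_0$. Since also $b(\rho)\ge\rho b_0$,
$$m\rho\chi\ge a+c/2-(1-m)b$$
along the whole segment. Wherever $a\ge2m^2$, we have
$$H:=a-(2m-1)b\ge a-(2m-1)\sqrt{2a}\ge2m(1-m),$$
and therefore
$$\begin{aligned}\rho\frac{dV}{d\rho}&=2a^2-2mab+m(1-m)c-2Hm\rho\chi\\&\le\big(m(1-m)-H\big)c-2(2m-1)(1-m)b^2\le0.\end{aligned}$$
As $a$ is nondecreasing in $\rho$, the set where $a\ge2m^2$ is empty or a final subinterval. At the left end of that subinterval $V\le16m^4$, by the induction hypothesis or by observation 1. In either case $V\le16m^4$ at the endpoint. ∎

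**Remark 3.** For $m=1/2$, $4\|v\|^2V$ is the squared distance from $x^*$ to $x-2(f(x)-f^*)v/\|v\|^2$. This point is a doubled Polyak step [12] along $-v$. The algorithm never computes it.

### 3.3. Convergence Rate

Combining Lemma 2.1(b) with Theorems 3.2 and 3.3 gives the following.

**Corollary 3.4.** *Suppose that $\|g_k\|\le G$ for all $k$. For $k\geq1$, under the hypotheses of Theorem 3.2 and Theorem 3.3 respectively,*
$$f(x_k)-f^*\le C\,GD\,k^{-\min\{1/2,\gamma\}}\quad(\gamma\ne\tfrac12),\qquad f(x_k)-f^*\le C\,\frac{G^2}{\mu}\,k^{-\min\{1,\gamma\}},$$
*where $C$ depends only on $m_0,m_1,m_2$. For $m_0=m_1=m_2=1/2$ the two bounds are*
$$f(x_k)-f^*\le\frac{4GD}{\sqrt{k+4}},\qquad f(x_k)-f^*\le\frac{8G^2}{\mu(k+4)}.$$

The last choice is implemented by minimizing $f(x_k+td_k)+\frac t2\|d_k\|^2$. The resulting method is monotone and stores one direction. It uses none of $G$, $D$, $\mu$, $f^*$ or the target accuracy.

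### 3.4. Adaptive Sampling

We return to (1.1). Let $\beta^*$ be its minimizer and $F^*=F(\beta^*)$, and let $F_n$ use the first $n$ terms of one i.i.d. sequence. Enlarging the sample can turn $d_k$ into an ascent direction, so we allow negative steps.

> **Algorithm 2 (Conjugate subgradient algorithm with adaptive sampling).**
> Let $0<\varepsilon<M$ and $\beta_0=0$, and let $d_0$ be any vector of norm $M$. While $\|d_k\|>\varepsilon$:
>
> 1. Let $n_k$ be the largest power of two not exceeding $M^2/\|d_k\|^2$.
> 2. Let $t_k$ minimize $F_{n_k}(\beta_k+td_k)+\frac34t\|d_k\|^2$ over $t\in\mathbb R$, and set $\beta_{k+1}=\beta_k+t_kd_k$.
> 3. Choose $g_{k+1}\in\partial F_{n_k}(\beta_{k+1})$ with $s_k=3/4$, and set $d_{k+1}=-Nr\{-d_k,g_{k+1}\}$.

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Algorithm 2 always stops after $T\le CM^2/\varepsilon^2$ iterations and uses at most $M^2/\varepsilon^2$ observations. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
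$$F(\beta_T)-F^*\le C\big(1+\log(1/\delta)\big)\varepsilon^2/\mu.$$

This is the order guaranteed for the exact minimizer of $F_n$ with $n\asymp M^2/\varepsilon^2$ [15]. The first part of the proof is the localization argument of that work.

*Proof.* Write $e(\beta)=F(\beta)-F^*\ge\frac\mu2\|\beta-\beta^*\|^2$, and define
$$D_n(\beta)=F_n(\beta)-F_n(\beta^*)-e(\beta),\qquad X_n=\mu\sup_\beta\{|D_n(\beta)|-e(\beta)/40\},\qquad Y_j=1+\frac{2^jX_{2^j}}{M^2}.$$

*Sampling error.* The hinge loss is 1-Lipschitz. Symmetrization and contraction [8, Lemma 6.3 and Theorem 4.12] bound the mean of $\sup_{\|\beta-\beta^*\|\le\rho}|D_n(\beta)|$ by $4M\rho/\sqrt n$. By the bounded differences inequality [10], this supremum exceeds $M\rho(4+\sqrt{2u})/\sqrt n$ with probability at most $e^{-u}$.

Apply this with $\rho=iM/(\mu\sqrt n)$ and with $u+i$ in place of $u$, for $i=1,2,\dots$. With probability at least $1-e^{-u}$,
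$$\frac{nX_n}{M^2}\le\max_{i\ge1}\Big\{i\big(4+\sqrt{2u+2i}\big)-\frac{(i-1)^2}{80}\Big\}\le C(1+u).\tag{3.4}$$
Also $|D_n(\beta)|\le2M\|\beta-\beta^*\|$, so $Y_j\le C2^j$ always.

*The potential.* Set
$$E(\beta,v,n)=F_n(\beta)-F_n(\beta^*)-\tfrac34\langle v,\beta-\beta^*\rangle,\qquad P=\max\{0,\mu E-\|v\|^2\}.$$
Since $\frac34\mu\|v\|\|\beta-\beta^*\|\le\frac9{32}\mu e(\beta)+\|v\|^2$, we have
$$\mu e(\beta)\le2\big(P(\beta,v,n)+2\|v\|^2+X_n\big).\tag{3.5}$$
Let $E_k,P_k$ be the values at $(\beta_k,v_k,n_k)$, and let $E'_k,P'_k$ be the values at $(\beta_{k+1},v_{k+1},n_k)$. Step 2 does not increase $E$. With $x=\beta_{k+1}-\beta^*$, strong convexity of $F_{n_k}$ then gives
$$E_k'\le(1-\tfrac34\lambda_k)E_k+\tfrac34\lambda_k\big(\tfrac14\langle v_k,x\rangle-\tfrac\mu2\|x\|^2\big)\le(1-\tfrac34\lambda_k)E_k+\frac{3\lambda_kN_k}{128\mu}.$$
From $\langle v_{k+1},v_k\rangle=(1-\lambda_k/4)N_k$ we obtain $N_{k+1}\ge(1-\lambda_k/4)^2N_k$. Consequently $\mu E'_k-N_{k+1}\le(1-\frac34\lambda_k)(\mu E_k-N_k)$. Since $1-\frac34\lambda_k\le(1-\lambda_k/4)^3$,
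$$P'_k/N_{k+1}^{3/2}\le P_k/N_k^{3/2}.$$

*Changing the sample.* As $N_{k+1}\ge\frac9{16}N_k$, the sample size stays the same or doubles. If it doubles, (3.5) gives
$$P_{k+1}\le P'_k+\tfrac1{20}\mu e(\beta_{k+1})+X_{n_k}+X_{2n_k}\le1.1P'_k+C(N_{k+1}+X_{n_k}+X_{2n_k}).$$
Moreover $\|\beta^*\|\le M/\mu$, so $P_0\le M^2$. We unroll these inequalities, using $M^2/(2n_k)<N_k\le M^2/n_k$ and $1.1/\sqrt2<0.8$, and apply (3.5) once more. For $n_k=2^J$ the result is
$$\mu e(\beta_k)\le CN_k\sum_{j=0}^J0.8^{J-j}\,Y_j.\tag{3.6}$$
This includes $k=T$, with $n_T$ defined by the formula in step 1.

*Conclusion.* The bound $Y_j\le C2^j$ in (3.6) gives $\mu e(\beta_k)\le CM^2$. Hence $\|g_k\|\le M+\mu\|\beta_k\|\le CM$, and the proof of Lemma 2.1(b) bounds $T$. The number of observations is bounded by step 1.

At termination $J\in\{J_1-1,J_1\}$, where $J_1=1+\lfloor\log_2(M^2/\varepsilon^2)\rfloor$. For each $j\le J_1$, apply (3.4) to $Y_j$ with $u=\log(1/\delta)+J_1-j+1$. A union bound and (3.6) complete the proof. ∎

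## 4. Worst-Case Instances

We now show that the exponents in Theorem 3.3 cannot be improved, even for (1.1) with the linear kernel $\phi(z)=z$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

**Theorem 4.1.** *Let $m_0+m_1<1$ and $m_0<m_2$. There is a problem (1.1) in $\mathbb R^2$ with $\mu=1$ and $M=3$, and a run of Algorithm 1 on it with $\|\beta_0\|\le1$, such that for all $k\ge1$*
$$F(\beta_k)-F^*\asymp\|d_k\|^{2\gamma}\asymp k^{-\gamma},\qquad\operatorname{dist}(0,\partial F(\beta_k))\ge2/5.$$

The run spirals into a sharp minimum. Along most of its length, (L) is nearly an equality, and at most iterations $s_k=m_0$. The proof is in Appendix A. The other regime has a simpler example.

**Proposition 4.2.** *There is a problem (1.1) with three equally likely data points, $\mu=1$ and $M=3$, such that for every $K\ge1$ some run with $\|\beta_0\|\le1$ has $F(\beta_K)-F^*=m_1/(12K)$.*

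*Proof.* Let $WZ$ be uniform on $\{\sqrt6\,\mathbf e_1,\sqrt6\,\mathbf e_2,\mathbf e_3\}$. Put $c=1/\sqrt6$, $h=\sqrt{m_1/(6K)}$ and $\beta_0=(c,c,\frac13+h)$. Then $F(\beta_0)-F^*=h^2/2$, and $\partial F(\beta_0)$ is the square $[-c,c]^2\times\{h\}$. Take $g_0=(c,0,h)$.

Suppose that $k<K$, that all steps so far were null, and that $N_k\ge1/(6(k+1))$. The function $g\mapsto\langle g,v_k\rangle$ equals $h^2\le m_1N_k$ at the center of the square and $N_k$ at its point $v_k$. It therefore equals $m_1N_k$ at some boundary point $g_{k+1}$, which defines a null step.

Since $\|g_{k+1}\|^2\ge N_0\geq N_k$, we have $\lambda_k<1$ and $\|g^\perp\|^2\ge(1-m_1^2)N_0$. By (2.2), $1/N_{k+1}-1/N_k\le1/N_0\le6$. By induction, the first $K$ steps can all be null. ∎

**Corollary 4.3.** *Suppose that $m_0<m_2$ or $m_0+m_1\ge1$. Let $\mathcal E_k$ be the supremum of $F(\beta_k)-F^*$ over all problems (1.1) with $\mu=1$ and $M=3$, and over all runs with $\|\beta_0\|\le1$. Then*
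$$\mathcal E_k\asymp k^{-\min\{1,\ m_1/(1-m_0)\}}.$$

*Proof.* Along such a run $F(\beta_k)\le9/2$, so $\|\beta_k\|\le3$ and $\|g_k\|\le6$. Corollary 3.4 gives the upper bound. Theorem 4.1 and Proposition 4.2 give the lower bound. ∎

**Remark 4.** (i) If the strict inequality $s_k>0$ is imposed, as in [17], Theorem 4.1 applies with any small $m_0>0$. Hence no exponent larger than $m_1$ is valid for that rule either.

(ii) In Theorem 4.1 the directions tend to zero while all subgradients at the iterates stay large. The contrary conclusion in [17] rests on its Lemma A.1, whose proof uses the formula for the weight of the previous direction as the weight of the new subgradient. By (2.1), the latter weight is only of order $\|d_k\|^2$ here.

## 5. Conclusion

The conjugate subgradient iteration converges without resets, and the length of its direction is a valid optimality certificate. The line-search constants determine the exponent of that certificate. For line searches that accept an interval of slopes, the rate $1/k$ holds on SVMs exactly when $m_0+m_1\ge1$. The simplest rule with this rate minimizes $f(x_k+td_k)+\frac t2\|d_k\|^2$.

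Our bounds count iterations, each of which includes a line search and the selection of a subgradient. Both are inexpensive for SVMs, but we make no claim about black-box oracle counts. The lower bounds concern the worst run allowed by (L) and (R), so a particular implementation may do better. For a single accepted slope $m_0=m_1=m_2<1/2$, we have not shown that the exponent $\gamma$ is attained.

## Appendix A. Proof of Theorem 4.1

We construct the run on a separable function of $x=(x^1,x^2)$ and convert it to an SVM in §A.6. Note that $\gamma<1$ and $m_0<1/2$.

### A.1. The function

Choose $0<a<b$ with $\frac1{2\gamma}-1<a<b<\frac1{2\gamma}$, so that $b-a<1$. Then choose $\delta\in(0,1)$ with
$$b(2\gamma+\delta)\le1,\qquad2\gamma(1+a)\ge1+\delta,\qquad\delta\le2\gamma\min\{a,b-a\}.\tag{A.1}$$
Since $m_0<m_2$, we can fix $\epsilon_0\in(0,1/20]$ such that
$$\alpha_2:=(1-m_2)(1+4\epsilon_0)<\alpha_0:=(1-m_0)(1-4\epsilon_0).$$
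For $j\geq1$ let $y_j=j^{-1/a}$, and let $\kappa_j$ be proportional to $y_j^b$ with $\sum_j\kappa_j=1$. Define
$$\varphi(y)=(1-\epsilon_0)|y|+\epsilon_0\sum_j\kappa_j(|y|-y_j)_+,\qquad f(x)=\varphi(x^1)+\varphi(x^2)+\tfrac\mu2\|x\|^2,$$
where $\mu>0$ will be small. We call the lines $x^i=\pm y_j$ *grid lines*. The following bounds are immediate:
$$y_j-y_{j+1}\le Cy_{j+1}^{1+a},\qquad\sum_{y_j\le r}\kappa_j\le Cr^{b-a},\qquad\langle g,x\rangle\ge f(x)\ge0.95\|x\|\quad(g\in\partial f(x)).\tag{A.2}$$

Until the last line of §A.5, the constants $c,C$ and those implied by $\asymp$ depend only on $m_0,m_1,m_2,a,b,\delta,\epsilon_0$. In particular, they do not depend on $\mu$ or on the small number $\nu_0$ introduced next.

### A.2. The initial phase

**Lemma A.1.** *For every $\nu_0>0$ there are $\mu>0$ and a run up to an index $k_0$ such that, with $\nu=\|v_{k_0}\|$,*
$$\nu\le\|v_{k_0-1}\|\le\nu_0,\qquad\mu\le\nu^2,\qquad1/4\le f(x_{k_0})\le1/2.$$

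*Proof.* Fix a small $\xi>0$. Let $\rho$ be large and $\mu\le\rho^{-2}$. Take
$$x_0=(\rho,0),\qquad g_0=(1+\mu\rho)(1,\xi),\qquad x_1=(0,-\xi\rho).$$
As $\rho\to\infty$, the ratio $(f(x_0)-f(x_1))/(t_0N_0)$ tends to $(1-\xi)/(1+\xi^2)>m_1$, so (L) holds. Since
$$\partial f(x_1)=[-1+\epsilon_0,1-\epsilon_0]\times\{-1-\mu\xi\rho\},$$
there is a subgradient $g_1$ with $s_0=m_0$, and it is close to $(m_0,-1)$. By (2.2), $1/N_1$ is close to $1+(1-m_0)^2>5/4$. Hence $\|v_1\|\le0.9$.

Continue the run arbitrarily. By Lemma 2.1(a) and convexity,
$$f(x_k)-f(x_{k+1})\le t_kN_k=\|v_k\|\,\|x_{k+1}-x_k\|.\tag{A.3}$$
Together with (A.2), this gives, for $k\ge1$,
$$f(x_{k+1})\ge\frac{0.95-\|v_k\|}{0.95+\|v_k\|}f(x_k)\ge\frac{f(x_k)}{37}.\tag{A.4}$$
So the run never reaches $0$. Lemma 2.1(b) and Theorem 3.2 apply with $G=2$ and $D=2\rho$, and show that $f(x_k)\to0$.

Let $k_0$ be the first index with $f(x_{k_0})\le1/2$. By (A.4), $k_0\to\infty$ as $\rho\to\infty$, uniformly in $\mu$. For large $\rho$ we therefore have $\|v_{k_0-1}\|\le\min\{\nu_0,0.1\}$, and (A.4) gives $f(x_{k_0})\ge1/4$. Theorem 3.2 now bounds $\nu$ below by a positive number that depends on $\rho$ but not on $\mu$. Choose $\mu$ smaller than its square. ∎

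### A.3. Estimates valid for every continuation

Let $\nu_0$ be small and $k\ge k_0$. Write
$$r_k=\|x_k\|,\qquad\ell_k=\|x_{k+1}-x_k\|,\qquad u_k=\|v_k\|/\nu\le1.$$
On the segment $[x_k,x_{k+1}]$ we have $\|x\|<1$. By (A.2) and the argument for (A.3), we also have $\|x\|\asymp f(x)\asymp r_k$. All subgradients there have norm in $[0.95,2]$. Lemma 2.1(a) gives $\lambda_k\asymp N_k$ and $1/N_{k+1}-1/N_k\asymp1$. Hence
$$1/N_k\asymp\nu^{-2}+k-k_0,\qquad\sum_{k\ge k_0}N_ku_k^\delta\le C.\tag{A.5}$$

*The path is a spiral.* Let $\mathbf n_k$ be $v_k/\|v_k\|$ rotated counterclockwise by $\pi/2$. In (2.2) we have $g^\perp=\pm\|g^\perp\|\mathbf n_k$. With the same sign, (A.2) gives $\pm\langle \mathbf n_k,x_{k+1}\rangle\ge0.45\,r_{k+1}$. Since $\|\mathbf n_{k+1}-\mathbf n_k\|\le C\nu_0$,
$$\pm\langle \mathbf n_{k+1},x_{k+2}\rangle=\pm\langle \mathbf n_{k+1},x_{k+1}\rangle\ge0.4\,r_{k+1}.$$
The sign is therefore the same for all $k\ge k_0-1$. After reflecting the run in the first axis, we may assume that it is $+$. Then $\langle \mathbf n_k,x\rangle\ge0.4\|x\|$ on $[x_k,x_{k+1}]$. It follows that the polar angle $\psi$ increases strictly along the path, and that arc length satisfies $d\ell\asymp\|x\|\,d\psi$.

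Let $\theta_k$ be the polar angle of $\mathbf n_k$, lifted to $\mathbb R$ with $\theta_{k_0}\in[1/\nu,1/\nu+2\pi)$. By (2.2),
$$\theta_{k+1}-\theta_k\asymp\|v_k\|\asymp\|p_{k+1}\|-\|p_k\|.$$
Hence $\theta_k\asymp\|p_k\|$. Lift $\psi$ continuously so that $|\psi-\theta_k|<\pi/2$ on the $k$th segment. On that segment,
$$u_k\asymp\frac1{\nu\theta_k}\asymp\frac1{\nu\psi},\qquad N_k\asymp\int_{\theta_k}^{\theta_{k+1}}\frac{d\theta}\theta,\qquad\frac{\|v_k\|\ell_k}{r_k}\asymp\int_{[x_k,x_{k+1}]}\frac{d\psi}\psi.\tag{A.6}$$

*The loss in one step.* Define the slack in (L) by
$$\Delta_k=f(x_k)-f(x_{k+1})-m_1t_kN_k.$$
By (A.3), $0\le\Delta_k\le\|v_k\|\ell_k\le C\nu r_k$. The potential of §3.1 satisfies $E_k=f(x_k)(1+O(\|v_k\|))$, and exactly
$$E_{k+1}=E_k-\Delta_k-m_1\lambda_k\langle g_{k+1}-v_k,x_{k+1}\rangle.$$
For $\|x\|<1$, (A.2) gives $0\le\langle g,x\rangle-f(x)\le C\|x\|^{1+b-a}$. Since $E_k-\Delta_k=f(x_{k+1})(1+O(\|v_k\|))$,
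$$1-C\|v_k\|\le\frac{\langle g_{k+1}-v_k,x_{k+1}\rangle}{E_k-\Delta_k}\le1+C\|v_k\|+Cr_k^{b-a}.$$
Also, by (2.1),
$$\gamma\log(N_{k+1}/N_k)=-m_1\lambda_k+\gamma(s_k-m_0)\lambda_k+O(\lambda_k^2).$$
Put $\Lambda_k=E_k/u_k^{2\gamma}$, so that $1/8\le\Lambda_{k_0}\le1$. Taking logarithms in the identity for $E_{k+1}$, we obtain
$$-C\|v_k\|^3\le\log\frac{\Lambda_k}{\Lambda_{k+1}}\le C\Big(\|v_k\|^3+N_kr_k^{b-a}+N_k(s_k-m_0)+\frac{\Delta_k}{r_k}\Big).\tag{A.7}$$
The left inequality and (A.5) give $\Lambda_k\le C$, that is,
$$r_k\le Cu_k^{2\gamma}.\tag{A.8}$$
By (A.1), (A.5) and (A.8), the first two terms on the right of (A.7) have bounded sums. We now choose the run so that the last two do as well.

### A.4. The choice of steps

Let $\sigma(x,p)=\min_{g\in\partial f(x)}\langle g,p\rangle$. For $p=v/\|v\|^2$, this is the initial rate of decrease of $t\mapsto f(x-tv)$, divided by $\|v\|^2$.

A *default step* takes $t_k$ from Lemma 2.1(c) with $m=m_1$, and a subgradient with
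$$s_k=\max\{m_0,\sigma(x_{k+1},p_k)\}\in[m_0,m_1].$$
Such a subgradient exists because $\partial f(x_{k+1})$ is convex.

At a point of the path off the axes, every subgradient is within $2\epsilon_0$ of $(\operatorname{sgn}x^1,\operatorname{sgn}x^2)$. At such a point, for $\|p\|\geq1/\nu$,
$$|\langle g,p\rangle|\le1\text{ for some }g\in\partial f(x)\quad\Longrightarrow\quad|p^1|,|p^2|\ge\|p\|/2.\tag{A.9}$$

Consider a point $x=x_k-tv_k$ with $0<t\le t_k$ on a default step. By convexity, $\max_{g\in\partial f(x)}\langle g,p_k\rangle\in[m_1,1]$, so (A.9) applies if $x$ is off the axes. We call $x$ a *corner* if it is off the axes and lies on a grid line $|x^i|=y_j$ with $\kappa_j\ge K_0\|v_k\|$. Here $K_0$ is a large constant.

At a corner, the rectangle $\partial f(x)$ has a side of length at least $\epsilon_0\kappa_j$. Hence $\sigma(x,p_k)\le1-\epsilon_0K_0/2<0$. *A default step that reaches a corner therefore ends there.*

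**Lemma A.2.** *Suppose a default step of positive length ends at a corner $x$, and let $\tau\in(m_1,1)$. If $K_0$ is a sufficiently large constant, then finitely many null steps lead to a vector $p$ with $\sigma(x,p)=\tau$. They change $\|p\|$ by at most a constant factor.*

*Proof.* Let $g^-$ and $g^+$ be the vertices of $\partial f(x)$ that minimize and maximize $\langle\cdot,p_k\rangle$. An update (2.2) at $x$ moves $p$ by at most $1$ and leaves $\langle g,p\rangle=1$ for the subgradient used. By (A.9), the signs of $p^1$ and $p^2$ do not change. Hence $g^-$ and $g^+$ remain extremal, and $\langle g^-,p\rangle\le1\le\langle g^+,p\rangle$ after each update.

An update with subgradient $g$ and slope $s$ increases $\sigma=\langle g^-,p\rangle$ by
$$(1-s)\Big(1+\frac{\langle g^--g,g^\perp\rangle}{\|g^\perp\|^2}\Big)\in(1-s)\,[1-4\epsilon_0,\,1+4\epsilon_0],$$
because $\|g^\perp\|\ge1$ off the axes. In particular, after the default step $\sigma$ has a value $\sigma_0\le3-\epsilon_0K_0/2$.

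For $s\in[m_0,m_2]$, iterate (2.2) $n=\lceil(1-\sigma_0)/\alpha_0\rceil$ times. Each time, use the unique $g\in[g^-,g^+]$ with $\langle g,p\rangle=\max\{s,\sigma\}$. If $\sigma\ge s$ at some stage, then $g=g^-$, and $\sigma$ becomes $1$ and stays there. The final value $\sigma_n(s)$ is continuous in $s$.

The bounds on the increments give $\sigma_n(m_0)=1$. Since $\alpha_2<\alpha_0$, they also give $\sigma_n(m_2)\le\sigma_0+n\alpha_2<0$ when $K_0$ is large. Thus $\sigma_n(s)=\tau$ for some $s$. As $\tau<1$, all $n$ updates then have slope $s$, so they are null steps of Algorithm 1.

Finally, $n\le C\|p_{k+1}\|$, and each update adds at most $1$ to $\|p\|^2$. ∎

We can now define the run. From $k_0$ on, take default steps. Whenever a step $k$ of positive length ends at a corner, insert the null steps of Lemma A.2 with
$$\tau=m_1+\tfrac12(1-m_1)u_k^\delta.$$
The default step that follows them is called *tuned*. A tuned step $j$ has two properties.

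* **(T1)** Its slack satisfies $\Delta_j\le(\tau-m_1)t_jN_j\le Cu_j^\delta\|v_j\|\ell_j$, by convexity.
* **(T2)** It reaches at least the next grid line on its ray.

To see (T2), note that by (A.2) and (A.9) this line is met at a parameter $t\le Cr_j^{1+a}/\|v_j\|$. Until then, the normalized rate of decrease of $f$ is $\tau-\mu t$. By (A.8), (A.1) and $\mu\le\nu^2$, we have $\mu t\le C\nu u_j^\delta<\tau-m_1$.

### A.5. Summing the losses

For $K\ge2$, let
$$\mathcal B_K=\big\{\theta\ge1/(2\nu):\ \operatorname{dist}(\theta,\tfrac\pi4\mathbb Z)\le K(\nu\theta)^{-\delta}\big\}.$$
Summing over the multiples of $\pi/4$ gives
$$\int_{\mathcal B_K}\frac{d\theta}\theta\le CK\sum_{l\ge c/\nu}\frac{(\nu l)^{-\delta}}{l}\le CK.\tag{A.10}$$

*(a) Steps with $s_k>m_0$.* Such a step is either an inserted null step, which takes place off the axes, or a default step whose slope is attained at a vertex of $\partial f(x_{k+1})$. In both cases there is a vector $g$ with $|\langle g,p_k\rangle|\le1$ lying within $Cr_k^{b-a}\le Cu_k^\delta$ of one of the points $(1-\epsilon_0)(\pm1,\pm1)$. Thus $v_k$ makes an angle at most $Cu_k^\delta$ with a diagonal. So $[\theta_k,\theta_{k+1}]\subset\mathcal B_K$ for a suitable constant $K$. By (A.6) and (A.10), $\sum_kN_k(s_k-m_0)\le C$.

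*(b) Tuned steps.* By (T1) and (A.6), their contribution to $\sum_k\Delta_k/r_k$ is at most
$$C\int_{1/(2\nu)}^\infty(\nu\psi)^{-\delta}\frac{d\psi}\psi\le C.$$

*(c) The remaining steps.* Null steps have no slack. For the others we prove the following claim. *There is a constant $K$ such that, for each $c_1>0$ and all sufficiently small $\nu_0$ (depending on $c_1$), the following holds. If $\Lambda_i\ge c_1$ for $k_0\le i\le j$, and step $j$ has an interior point $z$ with polar angle $\psi\notin\mathcal B_K$, then step $j$ is tuned.*

Put $\omega=(\nu\psi)^{-\delta}$, so that $K\omega<\pi/8$ and hence $\nu\psi\ge3$. Consider the open arc of the path with polar angles in $(\psi-K\omega/2,\psi)$. It lies after $x_{k_0}$, and its angular distance from the axes is at least $\omega$.

If a point of this arc belongs to step $i$, both of its coordinates have modulus at least $c\,\omega r_i\ge c\,c_1u_i^{2\gamma+\delta}$. By (A.1), any grid line through that point has weight
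$$\kappa\ge c\,c_1^bu_i\ge K_0\nu u_i=K_0\|v_i\|,$$
provided that $\nu_0$ is small. Thus every grid point of the arc is a corner. By (A.9), there are only finitely many of them.

There is at least one. Otherwise the arc would lie in a single grid cell whose closure contains $z$. By (A.2), (A.8) and (A.1), that cell has diameter at most $C\|z\|^{1+a}\le C\omega\|z\|$. But the endpoints of the arc are at least $K\omega\|z\|/4$ apart. This is impossible once $K$ is a large constant, chosen independently of $c_1$.

The run stops at the last grid point of the arc and leaves it by a tuned step. By (T2), that step does not end before $z$. It is therefore step $j$, which proves the claim.

Now suppose that $\Lambda_i\ge c_1$ for $k_0\le i\le k$. By the claim, the bound $\Delta_j\le\|v_j\|\ell_j$, (A.6) and (A.10), the untuned steps $j\le k$ contribute at most $C$ to $\sum_j\Delta_j/r_j$. Summing (A.7) gives $\Lambda_{k+1}\ge c_2$, where $c_2>0$ depends on neither $c_1$ nor $\nu_0$.

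Choose $c_1=\min\{c_2,1/8\}$, then choose $\nu_0$ small enough, and finally apply Lemma A.1. By induction, $\Lambda_k\ge c_1$ for all $k\geq k_0$. Together with (A.5) and (A.8), this gives
$$f(x_k)\asymp\|v_k\|^{2\gamma}\asymp k^{-\gamma},$$
with constants that now depend on the instance.

### A.6. Realization as an SVM

Let $\eta=\varphi''$ in the sense of distributions. It is a symmetric discrete measure of mass $2$ on $[-1,1]$, and
$$\varphi(y)=y+\int(w-y)_+\,\eta(dw)+\text{const}.$$
Put $A=1/\mu\ge3$ and $\beta=(x+(A,A))/(2A)$. For each coordinate,
$$\tfrac\mu2(x^i)^2+x^i=2A(\beta^i)^2-\tfrac A2,\qquad(w-x^i)_+=(A+w)\Big(1-\frac{2A}{A+w}\beta^i\Big)_+.$$
For $i=1,2$, let $WZ$ take the value $\frac{2A}{A+w}\mathbf e_i$ with probability $\frac{A+w}{4A}\eta(\{w\})$. These probabilities sum to $1$, and $\|Z\|\le3$. The objective (1.1) with regularization parameter $1$ then satisfies
$$f(x)=4A\,F(\beta)+\text{const},\qquad\partial F(\beta)=\tfrac12\partial f(x).$$
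The run constructed above becomes a run on $F$, with directions $d_k/2$ and step sizes $t_k/A$. Its starting point $(\frac12+\frac{\mu\rho}2,\frac12)$ has norm at most $1$. Since $x_k\ne0$, (A.2) shows that every subgradient of $F$ at $\beta_k$ has norm at least $0.475$. This proves Theorem 4.1. ∎

**Remark 5.** The distribution above has countable support, but any finite part of the run is reproduced by finitely many weighted data points. Merge the kinks $y_j$ that are smaller than every nonzero $|x_k^i|$ in that part into a single kink at their barycenter. This changes neither the values nor the subdifferentials of $f$ at those iterates.
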